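\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\ep}{\varepsilon}
\newcommand{\tN}{\widetilde N}

\begin{document}
\title{\large\bf Sharp conditions on the jumps for weighted mean-field systems}
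\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine how heavy the jumps of a weighted mean-field system may be. The coefficients are Lipschitz, and the drift and volatility rates of the weight are bounded. The relative jumps of the state and of the weight, together with their Lipschitz constants, are dominated by square integrable functions $L$ and $G$ of the mark. We find an integral test on $(L,G)$ which is necessary and sufficient for all such systems to be uniquely solvable. When it fails, a planar system with a linear state equation has a continuum of solutions. For a class of $C^1$ control problems with costs of quadratic growth, posed in the natural filtration, the stochastic maximum principle holds throughout the class if and only if $\int LG(L+G)d\nu<\infty$. In particular, among moment conditions of a common order, order three is the lowest that suffices for either result.

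\section{Introduction}

Weighted mean-field systems go back to Kurtz and Xiong \cite{KX}. Each individual carries a state $X$ and a weight $A$, and the population acts on it through the weighted distribution of the states. Tang and Xiong studied the control of such systems, first for diffusions \cite{TX1} and then with jumps \cite{TX}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(t)&=b(X,\mu,u)dt+\sigma(X,\mu,u)dW(t)+\int_{U_0}\eta(X,u,z)\tN(dt,dz),\\
dA(t)&=A\Big(\alpha(X,\mu,u)dt+\beta^\top(X,\mu,u)dW(t)+\int_{U_0}\gamma(X,u,z)\tN(dt,dz)\Big),\\
\mu(t)&=\EE\big(A(t)\delta_{X(t)}\big),\qquad X(0)=x_0,\quad A(0)=a_0>0 .
\end{aligned}\right.
\end{equation}
In \cite{TX}, unique solvability and a stochastic maximum principle (SMP) are derived from an $L_{p,q}$-estimate, which measures the state and the weight in different norms. The jump coefficients and their derivatives are assumed to have moments of every order, and $1+\gamma$ is bounded away from zero. Xiong and Yang \cite{XY} recently removed the lower bound for bounded weights driven by counting processes, still assuming all moments for $\eta$.

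Without weights, square integrable Lipschitz jumps suffice for well-posedness; see Jourdain, M\'el\'eard and Woyczy\'nski \cite{JMW}. One might expect the same for \eqref{sys}, since $X$ and $A$ then have second moments and $\mu$ has a first moment. We show that this is false, and we locate the exact boundary.

The obstruction is that a single jump can multiply three quantities: the weight by $1+G$, the size of the state by $1+L$, and the distance between two states by $1+L$. The coefficient $\alpha$ turns this distance into a relative error in the weight, which $\mu$ then tests against functions of linear growth. The relevant moment is therefore $\int GL^2d\nu$. Uniqueness survives a slow divergence of this integral, and Theorem \ref{T1} says exactly how slow, with no regularity assumption on the tails. The SMP survives no divergence, and for quadratic costs it also needs $\int G^2Ld\nu<\infty$ (Theorem \ref{T2}). For $L\in L^2\cap L^p(\nu)$ and $G\in L^2\cap L^q(\nu)$ with $p,q\ge2$, the exact ranges under the hypotheses of Section 2 are
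\[
\frac2p+\frac1q\le1\quad\text{for uniqueness},\qquad
\max\Big\{\frac2p+\frac1q,\ \frac1p+\frac2q\Big\}\le1\quad\text{for the SMP}.
\]
Here necessity refers to the whole class of systems with the given bounds, and our counterexamples have a two-dimensional state.

Other sources of non-uniqueness for McKean--Vlasov equations are known. Scheutzow \cite{S} used coefficients which are only locally Lipschitz. El Jeddaoui \cite{E} used a law-dependent jump coefficient and stable noise without a mean. In our example the noise is compound Poisson with finite variance, and the jump coefficients do not depend on the measure. The example reduces to a monotone Volterra equation, and our test is in the spirit of Gripenberg's criterion \cite{G} for such equations. Optimizing an exponent according to the size of the error is an idea of Yudovich \cite{Y}. For the SMP we use the convex perturbation and the mixed norms of \cite{TX}, after a change of measure. We construct the adjoint processes by the classical Riesz representation argument (see \cite{B,TL}).

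Section 2 states the results. Section 3 proves that the integral test is sufficient, and Section 4 that it is necessary. Section 5 treats the SMP, Section 6 works out two families of jump measures, and Section 7 concludes. The letter $K$ denotes a constant which may change from line to line. Time arguments are often suppressed, and states in stochastic integrands are taken at $t-$.

\section{Problem formulation and main results}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries an $\RR^n$-valued $(\cF_t)$-Brownian motion $W$ and an independent $(\cF_t)$-Poisson random measure $N$, whose intensity $\nu$ is a $\sigma$-finite measure on a standard Borel space $U_0$. Put $\tN=N-\nu(dz)dt$. The set $\cU$ of controls consists of the predictable processes with values in an open convex subset $U$ of a Euclidean space such that $\EE\int_0^T|u|^2dt<\infty$.

Let $\cM$ be the set of finite measures on $\RR^d$ with $\|\mu\|:=\langle\mu,1+|\cdot|\rangle<\infty$. As in \cite{TX}, we use the metric
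\[
\rho(\mu_1,\mu_2)=\sup\big\{|\langle\mu_1-\mu_2,\varphi\rangle|:\ |\varphi(0)|\le1,\ \mathrm{Lip}(\varphi)\le1\big\}.
\]
It is complete: adding atoms at the origin to equalize the masses reduces this to the completeness of the $1$-Wasserstein space \cite[Theorem 6.18]{V}. A \emph{solution} of \eqref{sys} is a c\`adl\`ag adapted pair $(X,A)$ which satisfies the equations, with $A\ge0$ and $\sup_{t\le T}\|\mu(t)\|<\infty$.

\begin{hypothesis}\label{H1}
All coefficients are measurable, and the following hold.
\begin{enumerate}
\item[(1)] $b,\sigma,\alpha,\beta$ are Lipschitz in $(x,\mu)\in\RR^d\times\cM$, uniformly in $u$. The functions $\alpha,\beta$ are bounded, and $|b(0,\mu,u)|+|\sigma(0,\mu,u)|\le K(1+\|\mu\|)$.
\item[(2)] $\gamma\ge-1$. There are nonnegative functions $L_\iota(z),G_\iota(z)$, jointly measurable in $\iota=(x,x',u)$ and $z$, such that $\sup_\iota\int(L_\iota^2+G_\iota^2)d\nu<\infty$ and
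\begin{align*}
|\eta(x,u,z)|&\le L_\iota(z)(1+|x|),& |\eta(x,u,z)-\eta(x',u,z)|&\le L_\iota(z)|x-x'|,\\
|\gamma(x,u,z)|\vee|\gamma(x',u,z)|&\le G_\iota(z),& |\gamma(x,u,z)-\gamma(x',u,z)|&\le G_\iota(z)|x-x'|.
\end{align*}
\end{enumerate}
\end{hypothesis}

Apart from $\gamma\ge-1$, condition (2) is just the usual $L^2(\nu)$ growth and Lipschitz assumption.

\begin{definition}
We call $(L,G)$ a \emph{profile}, and a \emph{fixed profile} if it does not depend on $\iota$. Thus a fixed profile is any pair of nonnegative functions in $L^2(\nu)$. For $\theta\in[0,1]$ and $y\ge1$, put
\[
\Psi(\theta,y)=\sup_\iota\int_{\{L_\iota>1\}}(1+G_\iota)L_\iota\,(L_\iota\wedge e^y)^\theta d\nu,
\qquad
\Lambda(y)=\inf_{0\le\theta\le1}\big\{e^{(1-\theta)y}+\Psi(\theta,y)\big\}.
\]
\end{definition}

Note that $\Psi$ is nondecreasing in both variables, $\Psi(0,y)\le K$, and $\Lambda\ge1$ is finite and nondecreasing.

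\begin{theorem}[Integral test]\label{T1}
{\rm(i)} Suppose that Hypothesis \ref{H1} holds and
\begin{equation}\label{test}
\int_1^\infty\frac{dy}{\Lambda(y)}=\infty .
\end{equation}
Then \eqref{sys} has a unique solution for every $u\in\cU$.

{\rm(ii)} Let $(L,G)$ be any fixed profile for which \eqref{test} fails. Then the uncontrolled system \eqref{ex} below, in which $d=2$, $b$ and $\eta$ are affine, $\sigma=\beta=0$, $\alpha$ is smooth and $\gamma\ge0$, satisfies Hypothesis \ref{H1} with this profile. For every $T>0$ it has a continuum of solutions with distinct laws.
\end{theorem}

The control problem is to minimize over $\cU$ the cost
\[
J(u)=\EE\Big(\int_0^Tf(X,A,\mu,u)dt+\Phi(X(T),A(T))\Big).
\]
For a function $\varphi$ of a measure, $\varphi_\mu(\mu;x')$ denotes its linear derivative, so that
\[
\varphi(\mu_1)-\varphi(\mu_0)=\int_0^1\big\langle\mu_1-\mu_0,\varphi_\mu(\mu_0+\lambda(\mu_1-\mu_0);\cdot)\big\rangle d\lambda,
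\]
and $\varphi_{\mu,1}=\nabla_{x'}\varphi_\mu$. We say that $\varphi$ is $C^1$ if $\varphi_\mu$, $\varphi_{\mu,1}$ and the partial derivatives in the other variables exist and are jointly continuous.

\begin{hypothesis}\label{H2}
The filtration is the augmented natural filtration of $(W,N)$, the profile is fixed, and $b,\sigma,\alpha,\beta,\eta(\cdot,z),\gamma(\cdot,z),f,\Phi$ are $C^1$. Moreover:
\begin{enumerate}
\item[(1)] $\varphi_x,\varphi_u,\varphi_{\mu,1}$ and $\varphi_\mu/(1+|x'|)$ are bounded for $\varphi=b,\sigma,\alpha,\beta$.
\item[(2)] $|\eta_x|\vee|\eta_u|\le L$ and $|\gamma_x|\vee|\gamma_u|\le G$.
\item[(3)] $\Phi_x,\Phi_a,f_x,f_a,f_{\mu,1}$ and $f_\mu/(1+|x'|)$ are bounded by $K(1+|x|+|a|+\|\mu\|)$, and $|f_u|\le K(1+|x|+|a|+\|\mu\|+|u|)$.
\end{enumerate}
\end{hypothesis}

The Hamiltonian and the adjoint equations along an optimal triple $(\bar X,\bar A,\bar u)$ are those of \cite{TX}:
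\[
\cH=a\Big(p\alpha+q^\top\beta+\int r\gamma\,d\nu\Big)+P^\top b+\operatorname{tr}(Q^\top\sigma)+\int R^\top\eta\,d\nu+f,
\]
\begin{equation}\label{adj}
\left\{\begin{aligned}
dP&=-\big\{\cH_x(t)+\bar A\,\EE'\cH_{\mu,1}(t';\bar X)\big\}dt+Q\,dW+\int R\,\tN(dt,dz),&P(T)&=\Phi_x,\\
dp&=-\big\{\cH_a(t)+\EE'\cH_{\mu}(t';\bar X)\big\}dt+q^\top dW+\int r\,\tN(dt,dz),&p(T)&=\Phi_a.
\end{aligned}\right.
\end{equation}
A prime marks an independent copy and $\EE'$ integrates over that copy. The symbol $t'$ means that all arguments before the semicolon are primed. For a \emph{solution} of \eqref{adj} we require that the integrals defining the drifts converge absolutely a.e., that the drifts belong to $L^1(dt\otimes\PP)$, and that the local martingale parts are martingales.

\begin{theorem}[Range of the SMP]\label{T2}
{\rm(i)} Suppose that Hypotheses \ref{H1} and \ref{H2} hold and
\begin{equation}\label{third}
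\int_{U_0}LG(L+G)\,d\nu<\infty .
\end{equation}
Then \eqref{sys} is uniquely solvable for every control. If $\bar u$ is optimal, then \eqref{adj} has a solution such that $\cH_u(t)=0$, $dt\otimes\PP$-a.e.

{\rm(ii)} Let $(L,G)$ be any fixed profile for which \eqref{third} fails. Then there is a problem with $d=2$ satisfying Hypotheses \ref{H1} and \ref{H2} with this profile for which the SMP is false. Its state equation is uniquely solvable for every control, it has exactly one optimal control, and \eqref{adj} has exactly one solution, but $\cH_u>0$ on a set of positive $dt\otimes\PP$-measure.
\end{theorem}

In the next statement $p$ and $q$ are exponents.

\begin{corollary}\label{cor}
Let $2\le p,q<\infty$. Consider all intensities $\nu$ and all data satisfying Hypothesis \ref{H1} with $\sup_\iota\int(L_\iota^p+G_\iota^q)d\nu<\infty$.
\begin{enumerate}
\item[\rm(a)] All these systems are uniquely solvable if and only if $2/p+1/q\le1$.
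\item[\rm(b)] The conclusion of Theorem \ref{T2}{\rm(i)} holds for all those satisfying Hypothesis \ref{H2} if and only if $2/p+1/q\le1$ and $1/p+2/q\le1$.
\end{enumerate}
\end{corollary}

\begin{remark}
Under the hypotheses of \cite{TX}, the function $\Lambda$ of the smallest profile is bounded, so Theorem \ref{T1}(i) extends the existence and uniqueness theorem there. Theorem \ref{T2}(i) needs far fewer moments than the SMP of \cite{TX}, and no positive lower bound on $1+\gamma$. It does not literally contain that result. In particular, we assume a fixed profile, and we allow only $f_u$ to grow with $u$ among the derivatives of $f$.
\end{remark}

\section{Existence and uniqueness under the integral test}

In this section Hypothesis \ref{H1} holds and $u\in\cU$ is fixed. No constant depends on $u$. Write $[x]=(1+|x|^2)^{1/2}$. The definition of $\rho$ gives
\begin{equation}\label{rho}
\rho\big(\EE(A_1\delta_{X_1}),\EE(A_2\delta_{X_2})\big)\le\EE\big(|A_1-A_2|(1+|X_1|)\big)+\EE\big(A_2|X_1-X_2|\big).
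\end{equation}

Given a bounded measurable flow $m:[0,T]\to\cM$, replace $\mu$ by $m$ in the first two equations of \eqref{sys}. The first is then a Lipschitz SDE, and the second defines a nonnegative stochastic exponential. Denote the solution by $(X^m,A^m)$ and put $\Gamma m(t)=\EE(A^m(t)\delta_{X^m(t)})$. The standard $L^2$-estimates and the Cauchy--Schwarz inequality yield
\[
\|\Gamma m(t)\|^2\le K_0\Big(1+\int_0^t\|m(s)\|^2ds\Big).
\]
Let $\cC$ be the complete metric space of continuous flows with $\|m(t)\|^2\le K_0e^{K_0t}$. For measurable flows obeying this bound, $X^m$ and $A^m$ are uniformly bounded and $\frac12$-H\"older in $L^2$. So \eqref{rho} gives
\begin{equation}\label{hol}
\rho(\Gamma m(t),\Gamma m(s))\le K|t-s|^{1/2}.
\end{equation}
Hence $\Gamma\cC\subset\cC$. By Gronwall's inequality, the solutions of \eqref{sys} correspond exactly to the fixed points of $\Gamma$ in $\cC$.

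Fix $m_1,m_2\in\cC$, write $(X_i,A_i)=(X^{m_i},A^{m_i})$, and set
\[
\varrho(t)=\rho(m_1(t),m_2(t)),\qquad\hat\varrho(t)=\rho(\Gamma m_1(t),\Gamma m_2(t)).
\]
The constants below do not depend on $m_1,m_2$. We evaluate $L,G$ at $\iota=(X_1(t-),X_2(t-),u(t))$. For $y\ge1$, let $\tau=\tau_y$ be the time of the first atom of $N$ at which $L>e^y$, and put
\[
\pi(y)=\sup_\iota\int_{\{L_\iota>e^y\}}(1+G_\iota)L_\iota\,d\nu\le e^{-\theta y}\Psi(\theta,y),\qquad 0\le\theta\le1.
\]
The processes $e^{-Kt}A_i^2$ and $e^{-Kt}[X_1]^2$ are supermartingales. By the conditional Cauchy--Schwarz inequality and the compensation formula,
\[
\EE\big(A_i(t)[X_1(t)];\tau\le t\big)\le K\EE\big(A_i(\tau)[X_1(\tau)];\tau\le t\big)\le K\pi(y).
\]
Also $\EE|X_1(t)-X_2(t)|^2\le K\int_0^t\varrho^2ds$. Thus \eqref{rho} implies
\begin{equation}\label{split}
\hat\varrho(t)\le\sqrt2\,\EE\big(|A_1(t)-A_2(t)|[X_1(t)];t<\tau\big)+K\pi(y)+K\Big(\int_0^t\varrho^2ds\Big)^{1/2}.
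\end{equation}

We control the first term by a Lyapunov function. For $\theta,\kappa,\ep\in(0,1]$ and $\xi=(x,h,a,c)\in\RR^d\times\RR^d\times\RR\times\RR$, let
\[
D_\ep(h)=\Big(\frac{\ep^2+|h|^2}{1+|h|^2}\Big)^{1/2},\qquad
F_{\theta,\kappa,\ep}(\xi)=[x]\big(c^2+\kappa^2a^2D_\ep(h)^{2\theta}\big)^{1/2}.
\]
We apply it to $\xi(t)=(X_1,X_1-X_2,A_2,A_1-A_2)(t)$. Note that $F\ge[x]|c|$.

\begin{lemma}\label{lyap}
There are constants $K$ and $K_1\ge1$, independent of all the parameters, with the following property. Let $\ep:[t_0,t_1]\to(0,1]$ be nondecreasing and $C^1$, with $\varrho\le\ep$ on $[t_0,t_1]$. Let $\lambda\ge K_1(\kappa^{-2}+\Psi(\theta,y))$. Then $V(t)=\EE(F_{\theta,\kappa,\ep(t)}(\xi(t));t<\tau_y)$ satisfies
\[
V(t)\le e^{\lambda(t-t_0)}V(t_0)+K\kappa\int_{t_0}^te^{\lambda(t-s)}(\ep^\theta)'(s)ds,\qquad t_0\le t\le t_1 .
\]
\end{lemma}

\begin{proof}
Write $D=D_\ep(h)$ and $v=(\ep^2+|h|^2)^{1/2}$. Direct computation gives
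\begin{equation}\label{D}
\ep\le D\le1,\quad|h|\wedge1\le\sqrt2D,\quad0\le\partial_\ep D^\theta\le\theta\ep^{\theta-1},\quad|\nabla^j\log D|\le Kv^{-j}\quad(j=1,2).
\end{equation}
Moreover $D_\ep(h')\le kD_\ep(h)$ whenever $k\ge1$ and $|h'|\le k|h|$.

To make $F$ smooth, we work with $F=[x]S$, where $S=|\Xi|$ and $\Xi=(\zeta,c,\kappa aD^\theta)$, and let $\zeta\downarrow0$ at the end. Measure an increment $\Delta=(\Delta x,\Delta h,\Delta a,\Delta c)$ by
\[
|\Delta|_\xi=\frac{|\Delta x|}{[x]}+\frac{|\Delta h|}{v}+\frac{\kappa D^\theta|\Delta a|+|\Delta c|}{S}.
\]
By \eqref{D}, the directional derivatives satisfy $|\partial_\Delta^j\Xi|\le KS|\Delta|_\xi^j$. Hence $|\partial_\Delta^jF|\le KF|\Delta|_\xi^j$ for $j=1,2$. If $|\Delta|_\xi\le c_0$, a small absolute constant, then each of $[x],v,D^\theta,S$ changes by a factor of at most $2$ on the segment from $\xi$ to $\xi+\Delta$. Taylor's formula therefore gives
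\begin{equation}\label{taylor}
|F(\xi+\Delta)-F(\xi)-\partial_\Delta F(\xi)|\le KF(\xi)|\Delta|_\xi^2\qquad\text{if }|\Delta|_\xi\le c_0 .
\end{equation}

Let $\alpha_i=\alpha(X_i,m_i,u)$, and define $\beta_i,\gamma_i$ similarly. The drift of $A_1-A_2$ is $c\alpha_1+a(\alpha_1-\alpha_2)$, and its other coefficients have the same form. By \eqref{D} and $\varrho\le\ep$,
\[
|\alpha_1-\alpha_2|+|\beta_1-\beta_2|\le KD^\theta,\qquad|\gamma_1-\gamma_2|\le KGD^\theta,
\]
and $aD^\theta\le S/\kappa$. Together with Hypothesis \ref{H1}, this shows that the drift of $\xi(t)$ and the columns of its diffusion matrix have $|\cdot|_\xi$-norm at most $K/\kappa$. They contribute at most $K\kappa^{-2}F$ to the drift of $F$. It also shows that the jump $\Delta(z)$ of $\xi$ satisfies
\begin{equation}\label{jump}
|\Delta|_\xi\le K\Big(L+\frac G\kappa\Big),\qquad
F(\xi+\Delta)\le KF(\xi)(1+L)\Big\{(1+G)(1+L)^\theta+\frac G\kappa\Big\}.
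\end{equation}

Before $\tau$, the jumps contribute to the drift of $1_{\{t<\tau\}}F$ the term
\[
\int_{U_0}\big(1_{\{L\le e^y\}}F(\xi+\Delta)-F(\xi)-\partial_\Delta F(\xi)\big)d\nu .
\]
Let $E=\{z:|\Delta|_\xi>c_0\text{ or }L>1\}$. Then $\nu(E)+\int|\Delta|_\xi^2d\nu\le K\kappa^{-2}$. By \eqref{taylor}, the integral over $E^c$ is at most $K\kappa^{-2}F$. By the Cauchy--Schwarz inequality, the integrals over $E$ of $|\Delta|_\xi$, of $1+G$ and of $(1+L)G/\kappa$ are at most $K\kappa^{-2}$. In view of \eqref{jump}, what remains is
\[
KF\int_{\{1<L\le e^y\}}(1+G)(1+L)^{1+\theta}d\nu\le KF\,\Psi(\theta,y).
\]

Finally, the time dependence of $\ep$ contributes at most $\kappa[x]a(\ep^\theta)'$, by \eqref{D}. It\^o's formula now shows that
\[
e^{-\lambda t}1_{\{t<\tau\}}F(\xi(t))-\kappa\int_{t_0}^te^{-\lambda s}[X_1]A_2\,(\ep^\theta)'ds
\]
is a local supermartingale. Since $\EE([X_1]A_2)\le K$, localization and Fatou's lemma complete the proof.
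\end{proof}

Call $y$ \emph{good} if $\Lambda(y)\le y^2$. The next lemma bounds from below the time which the error needs to cross a good scale.

\begin{lemma}\label{scale}
There are constants $y_*,K_2$ with the following property. Let $y\ge y_*$ be good, and let $\varrho\le e^{-y}$ on $[0,t_0]$.
\begin{enumerate}
\item[\rm(a)] We have $\hat\varrho\le e^{-y/5}$ on $[0,t_0]$.
\item[\rm(b)] If also $\varrho\le\hat\varrho+e^{-y}$ on $[0,T]$, then $\varrho(t)\le e^{-y/12}$ for $t\le T\wedge\big(t_0+\frac{y}{K_2\Lambda(y)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\theta$ with $e^{(1-\theta)y}+\Psi(\theta,y)\le2\Lambda(y)\le2y^2$. For large $y$ we have $\theta\ge3/4$, and so $\pi(y)\le e^{-y/2}$. By H\"older's inequality,
\[
\Psi(1/4,y)\le\Psi(0,y)^{2/3}\Psi(3/4,y)^{1/3}\le Ky^{2/3}.
\]
Apply Lemma \ref{lyap} on $[0,t_0]$ with the parameters $(1/4,1,e^{-y})$ in place of $(\theta,\kappa,\ep)$. The corresponding function $V_0$ satisfies
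\[
V_0(t)\le Ke^{Ky^{2/3}}e^{-y/4}=o(e^{-y/5}),\qquad t\le t_0 .
\]
Together with \eqref{split}, this proves (a).

For (b), let $\delta\in(0,1)$ be a constant to be fixed, and put
\[
\kappa=\delta e^{-(1-\theta)y/6},\quad\lambda=2K_1\delta^{-2}\Lambda(y),\quad
\ep(t)=e^{-y/6+2\lambda(t-t_0)},\quad t_1=T\wedge\Big(t_0+\frac y{24\lambda}\Big).
\]
Then $\lambda\ge K_1(\kappa^{-2}+\Psi(\theta,y))$. On $[t_0,t_1]$ we have $\ep\le e^{-y/12}$, $\kappa\ep^\theta\le\delta\ep$ and $\kappa(\ep^\theta)'\le2\lambda\delta\ep$. Let $V$ correspond to these parameters. Since $D_\ep^\theta\le D_{e^{-y}}^{1/4}+\ep^\theta$,
\[
V(t_0)\le V_0(t_0)+K\delta\ep(t_0)\le(e^{-y/30}+K\delta)\ep(t_0).
\]
We have $\varrho(t_0)<\ep(t_0)$. Suppose that $\varrho(t)=\ep(t)$ for a first time $t\in(t_0,t_1]$. Lemma \ref{lyap} on $[t_0,t]$ gives $V(t)\le(e^{-y/30}+K\delta)\ep(t)$. Moreover
\[
\int_0^t\varrho^2ds\le Te^{-2y}+\frac{\ep(t)^2}{4\lambda}\le Te^{-2y}+\delta^2\ep(t)^2 .
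\]
By \eqref{split},
\[
\ep(t)\le\hat\varrho(t)+e^{-y}\le K(\delta+e^{-y/30})\ep(t),
\]
where $K$ does not depend on $\delta$ or $y$. This is impossible if $\delta$ is small and $y_*$ is large. Hence $\varrho<\ep$ on $[t_0,t_1]$, which proves (b) with $K_2=48K_1\delta^{-2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(i)]
Let $y_k=12^k$. Since $\Lambda$ is nondecreasing, \eqref{test} gives $\sum_ky_k/\Lambda(y_k)=\infty$. If $y_k$ is not good, the corresponding term is less than $1/y_k$. So the sum over the good $y_k$ alone diverges.

Given $j$ with $y_j\ge y_*$, choose $j'>j$ such that the good terms with $j<k\le j'$ add up to more than $K_2T$. We claim that
\begin{equation}\label{stab}
\varrho\le\hat\varrho+e^{-y_{j'}}\ \text{ on }[0,T]\quad\Longrightarrow\quad\varrho\le e^{-y_j}\ \text{ on }[0,T].
\end{equation}
Indeed $\varrho(0)\le e^{-y_{j'}}$, because $\hat\varrho(0)=0$. Let $k$ decrease from $j'$ to $j+1$, weakening the bound $e^{-y_k}$ to $e^{-y_{k-1}}$ at each step. When $y_k$ is good, Lemma \ref{scale}(b) lengthens the interval on which the bound holds by $y_k/(K_2\Lambda(y_k))$, until it reaches $T$. This proves \eqref{stab}.

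For two fixed points of $\Gamma$ we have $\varrho=\hat\varrho$. So \eqref{stab} gives $\varrho=0$, which is uniqueness.

For existence, note that $\Gamma m(t)$ depends only on $m|_{[0,t]}$. We can therefore construct, step by step, flows $m^i\in\cC$ with $m^i(t)=(\Gamma m^i)((t-1/i)^+)$. By \eqref{hol}, $\sup_t\rho(m^i(t),\Gamma m^i(t))\le Ki^{-1/2}$. By \eqref{stab}, the sequence $(m^i)$ is Cauchy in $\cC$. There are arbitrarily large good $y$, so Lemma \ref{scale}(a) with $t_0=T$ shows that $\Gamma$ is continuous. The limit of $(m^i)$ is thus a fixed point.
\end{proof}

\section{Necessity of the integral test}

Let $(L,G)$ be a fixed profile with $\int_1^\infty dy/\Lambda(y)<\infty$. In particular $\Lambda(y)\to\infty$. Put $U_1=\{L>1\}$. Both $\nu$ and $\nu_1=(1+L)(1+G)\nu$ are finite on $U_1$. With $c=\nu_1(U_1)-\nu(U_1)$ and $X=(Y,Z)$, consider
\begin{equation}\label{ex}
\left\{\begin{aligned}
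dY(t)&=\big(\EE(A(t)Z(t))-1\big)dt+Y\int_{U_1}L(z)N(dt,dz),&Y(0)&=0,\\
dZ(t)&=Z\int_{U_1}L(z)N(dt,dz),&Z(0)&=1,\\
dA(t)&=A\Big((\tanh Y-c)dt+\int_{U_1}G(z)N(dt,dz)\Big),&A(0)&=1.
\end{aligned}\right.
\end{equation}
Compensating $N$ adds a linear term to $b$ and a constant to $\alpha$. So \eqref{ex} has the form \eqref{sys}, with $\eta=1_{U_1}Lx$ and $\gamma=1_{U_1}G$, and it satisfies Hypothesis \ref{H1}.

Replace $\EE(AZ)-1$ by a bounded measurable function $m(t)$, and let $S(t)=\int_0^t\int_{U_1}\log(1+L)N(ds,dz)$. Then
\[
Y(t)=\int_0^tm(s)e^{S(t)-S(s)}ds,\qquad A(t)Z(t)=M(t)\exp\int_0^t\tanh Y(s)ds .
\]
Here $M(t)=e^{-ct}\prod(1+L)(1+G)$, the product being taken over the atoms of $N$ in $[0,t]\times U_1$. The process $M$ is a martingale with mean one. Under $\QQ=M(T)\PP$, the restriction of $N$ to $U_1$ is Poisson with intensity $\nu_1$. Therefore $m$ yields a solution of \eqref{ex} if and only if
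\[
m=\cT m,\qquad\text{where}\quad\cT m(t)=\EE^\QQ\exp\Big(\int_0^t\tanh Y(s)ds\Big)-1 .
\]
The operator $\cT$ involves only the law of the compound Poisson process $S$, so we may consider it on $[0,\infty)$. It is order preserving, $\cT0=0$, and $\cT m(t)\le e^t-1$.

For large $y$, put
\[
\lambda=\lambda(y)=\tfrac12\min\{\Lambda(y),y^2\},\qquad h=6\lambda^{-1}\log\lambda .
\]
We take $y$ so large that $1\le\log\lambda<y$, $h\le1$ and $\lambda\ge2\nu_1(U_1)$.

\begin{lemma}\label{gain}
$\EE^\QQ\big(e^{S(h)}\wedge e^{4y}\big)\ge\lambda^3$.
\end{lemma}

\begin{proof}
Define $\theta\in(0,1)$ by $e^{(1-\theta)y}=\lambda$. Then $\Psi(\theta,y)\ge\Lambda(y)-\lambda\ge\lambda$. Let $\tilde S$ be obtained from $S$ by truncating each jump at $y$. The process $\exp(\theta\tilde S(t)-\psi t)$ is a $\QQ$-martingale, where
\[
\psi=\int_{U_1}\Big(\big((1+L)\wedge e^y\big)^\theta-1\Big)d\nu_1\ge\Psi(\theta,y)-\nu_1(U_1)\ge\frac\lambda2 .
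\]
Let $\tau=h\wedge\inf\{t:\tilde S(t)\ge3y\}$. Either $(1-\theta)\tilde S(\tau)\ge3\log\lambda$, or $\psi\tau=\psi h\ge3\log\lambda$. By optional stopping,
\[
1=\EE^\QQ e^{\theta\tilde S(\tau)-\psi\tau}\le\lambda^{-3}\EE^\QQ e^{\tilde S(\tau)} .
\]
It remains to note that $\tilde S(\tau)\le S(h)\wedge4y$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(ii)]
Let $m\ge0$ be locally bounded with $m\ge\cT m$. Suppose that $m\ge\ep$ on $[t_0,\infty)$, where $0<\ep\le e^{-4y}$. For $t\ge t_0$ and $s\in[t+2h,t+3h]$ we have
\[
Y(s)\ge\ep h\,e^{S(t+2h)-S(t+h)}.
\]
For $v\ge0$ we have $e^v-1\ge v$ and $\tanh v\ge(v\wedge1)/2$. Since $\ep he^{4y}\le1$, Lemma \ref{gain} gives
\[
m(t+3h)\ge\tfrac12\ep h^2\,\EE^\QQ\big(e^{S(h)}\wedge e^{4y}\big)\ge\tfrac12\ep h^2\lambda^3\ge\lambda\ep .
\]
Thus the lower bound gains a factor $\lambda$ in time $3h$. Repeating this at most $5y/\log\lambda$ times, we obtain
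\begin{equation}\label{climb}
m\ge e^{-8y}\ \text{ on }[t_0,\infty)\quad\Longrightarrow\quad m\ge e^{-4y}\ \text{ on }\big[t_0+90y/\lambda(y),\infty\big).
\end{equation}
Let $y_k=2^k$. Since $y_k/\Lambda(y_k)\le2\int_{y_{k-1}}^{y_k}dy/\Lambda(y)$, the numbers $s_j=\sum_{k\ge j}90y_k/\lambda(y_k)$ are finite and tend to zero. If $\inf m>0$, we can start \eqref{climb} at $t_0=0$ with a sufficiently large $y_k$ and iterate. This gives
\begin{equation}\label{low}
m\ge e^{-4y_j}\quad\text{on }[s_j,\infty)\qquad\text{for all }j\ge j_0,
\end{equation}
where $j_0$ does not depend on $m$.

For $\ep>0$, iterate the map $m\mapsto\ep+\cT m$ starting from $0$. The iterates increase to a solution $m_\ep$ of $m_\ep=\ep+\cT m_\ep$, which satisfies \eqref{low}. As $\ep\downarrow0$, $m_\ep$ decreases to a function $m_*$, and $m_*=\cT m_*$ by dominated convergence. We have $m_*(0)=0$, while \eqref{low} shows that $m_*(t)>0$ for every $t>0$.

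Since $S$ has stationary increments, $t\mapsto m_*((t-s)^+)$ is also a fixed point for each $s\in[0,T]$. The corresponding solutions have distinct functions $t\mapsto\EE(A(t)Z(t))$, and hence distinct laws.
\end{proof}

\section{The range of the maximum principle}

\begin{proof}[\bf Proof of Theorem \ref{T2}(i)]
By \eqref{third}, $\Lambda\le1+\int(1+G)L^2d\nu<\infty$, so Theorem \ref{T1}(i) applies. The flows $\mu$ of all controls lie in the same set $\cC$.

\emph{Step 1. Dividing out the large jumps.} The set $U_2=\{L+G>1\}$ has finite measure. Put
\[
l=1+L1_{U_2},\qquad g=1+G1_{U_2},\qquad k=l+g-1,\qquad w=lgk .
\]
By \eqref{third}, $c=\int(w-1)d\nu<\infty$. For any product $\psi$ of these functions, let $\Pi^\psi(t)$ be the product of $\psi(z)$ over the atoms of $N$ in $[0,t]\times U_2$. Define $\QQ=e^{-cT}\Pi^w(T)\PP$. Under $\QQ$, $W$ is a Brownian motion and $N$ is Poisson with intensity $w\nu$. For $\cF_t$-measurable $\zeta\ge0$,
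\begin{equation}\label{dens}
\EE(\Pi^w(t)\zeta)=e^{ct}\EE^\QQ\zeta .
\end{equation}
Write $\|\cdot\|_j$ for the norm of $L^j(\QQ)$. We normalize states $(X,A)$ and variations $(Y,B)$ by
\[
\hat X=X/\Pi^l,\qquad\hat A=A/\Pi^g,\qquad\hat Y=Y/\Pi^l,\qquad\hat B=B/\Pi^{lg}.
\]

Let $dV=h^0dt+h^1dW+\int h^2\tN(dt,dz)$ and $\hat V=V/\Pi^\psi$, where $\psi\in\{l,g,lg\}$. Then
\begin{align*}
d\hat V={}&\frac1{\Pi^\psi}\Big\{\Big(h^0-\int_{U_2}h^2d\nu\Big)dt+h^1dW+\int_{U_2^c}h^2\tN(dt,dz)\Big\}\\
&+\int_{U_2}\Big\{\frac{h^2}{\psi\Pi^\psi}+\Big(\frac1\psi-1\Big)\hat V\Big\}N(dt,dz).
\end{align*}
For $j\ge2$, set
\[
|h|_{\psi,j}=\frac{|h^0|+|h^1|+\|h^2/\psi\|_{L^2(w\nu)}+\|h^2/\psi\|_{L^j(w\nu)}}{\Pi^\psi(t-)} .
\]
Kunita's inequality \cite[Theorem 4.4.23]{A} bounds the $j$th moment of the supremum of a compensated Poisson integral of $H$ by $K\EE\int_0^t(\|H\|_{L^2}^j+\|H\|_{L^j}^j)ds$, the norms being taken with respect to the intensity. We use it under $\QQ$, together with the Burkholder and Gronwall inequalities. Since $1\le\psi\le w$ and $w\nu$ is finite on $U_2$, we get
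\begin{equation}\label{kun}
\EE^\QQ\sup_{s\le t}|\hat V(s)|^j\le K\Big(|V(0)|^j+\EE^\QQ\int_0^t|h|_{\psi,j}^jds\Big).
\end{equation}
The functions $L/l$ and $G/g$ are at most $1$ and belong to $L^2(w\nu)$, hence to every $L^j(w\nu)$ with $j\ge2$. By \eqref{kun}, localization and Gronwall's inequality, $\sup_t|\hat X|$ and $\sup_t\hat A$ have $\QQ$-moments of every order, uniformly in the control.

As $\Pi^k\ge\Pi^l\vee\Pi^g$, we have
\begin{equation}\label{prod}
(1+|X|+A)(|Y|+|B|)\le\Pi^w(1+|\hat X|+\hat A)(|\hat Y|+|\hat B|).
\end{equation}
By \eqref{dens}, every controlled state and every adapted pair $(Y,B)$ satisfy, at each time,
\begin{equation}\label{key}
\EE\big((1+|X|+A)(|Y|+|B|)\big)\le K\big(\|\hat Y\|_2+\|\hat B\|_2\big).
\end{equation}

\emph{Step 2. The linearized system.} Let $\mathbb S$ be the Banach space of c\`adl\`ag adapted pairs $V=(Y,B)$ with finite norm $n_V(T)$, where
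\[
n_V(t)=\Big\|\sup_{s\le t}|\hat Y|\Big\|_4+\Big\|\sup_{s\le t}|\hat B|\Big\|_2 .
\]
Let $\mathbb H$ be the space of pairs $h=(h_Y;h_B)$ of predictable triples with finite norm
\[
\Big(\EE^\QQ\int_0^T|h_Y|_{l,4}^4dt\Big)^{1/4}+\Big(\EE^\QQ\int_0^T|h_B|_{lg,2}^2dt\Big)^{1/2}.
\]
Let $Ih$ be the process which starts at $0$ and has the coefficients $h$. By \eqref{kun}, $I:\mathbb H\to\mathbb S$ is bounded. For a function $\varphi$ evaluated along the optimal triple, put
\[
\dot\varphi=\varphi_xY+\EE'\big(B'\varphi_\mu(\cdot;\bar X')+\bar A'\varphi_{\mu,1}(\cdot;\bar X')Y'\big).
\]
For $V\in\mathbb S$ and bounded predictable $v$, define
\begin{align*}
\cD V&=\big(\dot b,\dot\sigma,\dot\eta;\ B\alpha+\bar A\dot\alpha,\ B\beta+\bar A\dot\beta,\ B\gamma+\bar A\dot\gamma\big),\\
h^v&=\big(b_uv,\sigma_uv,\eta_uv;\ \bar A\alpha_uv,\ \bar A\beta_uv,\ \bar A\gamma_uv\big)\in\mathbb H,\\
\ell(V)&=\EE\Big(\int_0^T(\dot f+f_aB)dt+\Phi_xY(T)+\Phi_aB(T)\Big).
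\end{align*}
By \eqref{key} and $\|\hat A\hat Y\|_2\le K\|\hat Y\|_4$, the maps $\cD:\mathbb S\to\mathbb H$ and $\ell:\mathbb S\to\RR$ are bounded. These bounds remain valid when all factors are replaced by their absolute values. With \eqref{kun} they also give $n_{I\cD V}(t)^4\le K\int_0^tn_V(s)^4ds$. Hence the Neumann series for $(1-I\cD)^{-1}$ converges in operator norm.

\emph{Step 3. Convex perturbation.} Let $v$ be bounded with $\bar u+v\in\cU$. Let $(X^\ep,A^\ep,\mu^\ep)$ correspond to $u^\ep=\bar u+\ep v$, $0<\ep\le1$, and put
\[
V^\ep=(Y^\ep,B^\ep)=\ep^{-1}(X^\ep-\bar X,A^\ep-\bar A),\qquad\varrho_\ep=\ep^{-1}\rho(\mu^\ep,\bar\mu).
\]
Write $\hat A=\bar A/\Pi^g$. The coefficients of $Y^\ep$ and $B^\ep$ satisfy
\[
|h_Y|_{l,j}\le K(1+\varrho_\ep+|\hat Y^\ep|),\qquad|h_B|_{lg,j}\le K|\hat B^\ep|+K\hat A(1+\varrho_\ep+|\hat Y^\ep|).
\]
So \eqref{kun} and Gronwall's inequality give
\[
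\EE^\QQ\sup_{s\le t}|\hat Y^\ep|^{2j}+\Big(\EE^\QQ\sup_{s\le t}|\hat B^\ep|^j\Big)^2\le K\Big(1+\int_0^t\varrho_\ep^{2j}ds\Big),\qquad j\ge2.
\]
Take $j=2$. By \eqref{rho} and \eqref{key}, $\varrho_\ep(t)^4\le K(1+\int_0^t\varrho_\ep^4ds)$. Thus $\varrho_\ep\le K$, and $\hat Y^\ep,\hat B^\ep$ have $\QQ$-moments of every order, uniformly in $\ep$.

Let $\vartheta^\lambda=(1-\lambda)(\bar X,\bar\mu,\bar u)+\lambda(X^\ep,\mu^\ep,u^\ep)$. For each coefficient $\varphi$,
\begin{align*}
\frac{\varphi(\vartheta^1)-\varphi(\vartheta^0)}\ep=\int_0^1\Big\{&\varphi_x(\vartheta^\lambda)Y^\ep+\varphi_u(\vartheta^\lambda)v+\EE'\big({B^\ep}'\varphi_\mu(\vartheta^\lambda;{X^\ep}')\big)\\
&+\EE'\Big(\bar A'\int_0^1\varphi_{\mu,1}(\vartheta^\lambda;\bar X'+s\ep{Y^\ep}')ds\,{Y^\ep}'\Big)\Big\}d\lambda .
\end{align*}
The coefficients of $Y^\ep$ are these quotients for $\varphi=b,\sigma,\eta$. Those of $B^\ep$ are $B^\ep\varphi(\vartheta^1)$ plus $\bar A$ times the quotient, for $\varphi=\alpha,\beta,\gamma$. Hence
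\[
V^\ep=I(\cD V^\ep+h^v+e^\ep),
\]
where $e^\ep$ is the error made by evaluating $\varphi$ and its derivatives at the unperturbed arguments.

We claim that $e^\ep\to0$ in $\mathbb H$. The perturbed arguments converge in probability. By continuity, each integrand in $e^\ep$ tends to zero in probability, on the product space in the case of the $\EE'$ terms. After normalization, each is dominated by a product of variables which are bounded in every $L^j(\QQ)$. For the $\EE'$ terms we first pass to $\QQ$ by \eqref{dens} and \eqref{prod}. The jump terms carry an extra factor $L/l$ or $G/g$. The claim now follows from uniform integrability and dominated convergence in $(t,z)$.

The same argument applies to $f$ and $\Phi$, the $f_u$ term being bounded in $L^2(dt\otimes\PP)$. With $\mathcal L=\ell\circ(1-I\cD)^{-1}I$, we conclude that
\begin{equation}\label{var}
0\le\lim_{\ep\downarrow0}\frac{J(u^\ep)-J(\bar u)}\ep=\mathcal L(h^v)+\EE\int_0^Tf_uv\,dt .
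\end{equation}

\emph{Step 4. The adjoint processes.} The functional $\mathcal L$ is bounded on $\mathbb H$. This space is built from weighted $L^2$, $L^4$ and $L^4(L^2)$ spaces of predictable functions by products and an intersection, and $\QQ\sim\PP$. By the Riesz representation theorem there is a predictable $\varpi=(P,Q,R;p,q,r)$ such that
\[
\mathcal L(h)=(\varpi,h):=\EE\int_0^T\Big(P\cdot h_Y^0+Q\cdot h_Y^1+ph_B^0+q\cdot h_B^1+\int(R\cdot h_Y^2+rh_B^2)d\nu\Big)dt,
\]
with absolute convergence for every $h\in\mathbb H$. Insert $\varpi$ in $\cH$. Then \eqref{var} reads $\EE\int_0^T\cH_u\cdot v\,dt\ge0$. The choice
\[
v=-\tfrac12\big(1\wedge\operatorname{dist}(\bar u,U^c)\big)\frac{\cH_u}{1+|\cH_u|}
\]
gives $\cH_u=0$ a.e.

It remains to show that a version of $\varpi$ solves \eqref{adj}. Let $\zeta=(\Phi_x,\Phi_a)$, and let $\mathsf g$ be the pair of expressions in braces in \eqref{adj}. The bounds of Step 2, taken with absolute values and with constant $V$, show that $\mathsf g$ is well defined and belongs to $L^1(dt\otimes\PP)$. The identity $\mathcal L=\ell I+\mathcal L\cD I$ and Fubini's theorem give
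\begin{equation}\label{dual}
(\varpi,h)=\ell(Ih)+(\varpi,\cD Ih)=\EE\Big(\zeta\cdot Ih(T)+\int_0^T\mathsf g\cdot Ih\,dt\Big).
\end{equation}
Let $M(t)=\EE(\zeta+\int_0^T\mathsf g\,ds\mid\cF_t)$ and $\mathsf P(t)=M(t)-\int_0^t\mathsf g\,ds$. In the natural filtration every local martingale is a constant plus stochastic integrals with respect to $W$ and $\tN$ \cite[Section III.4]{JS}. So $dM=\mathsf Q\,dW+\int\mathsf R\,\tN(dt,dz)$. Arrange the components of $(\mathsf P(t-),\mathsf Q,\mathsf R)$ as in $\varpi$, and call the result $\tilde\varpi$.

Take $h$ to be the componentwise sign of $\varpi-\tilde\varpi$, with its jump part restricted to a set of finite $\nu$-measure. Set it equal to zero after the first time at which $|M|+\int_0^\cdot|\mathsf g|ds$, $|Ih|$ or the quadratic variation of $Ih$ exceeds a level $i$. Then $h\in\mathbb H$, and $Ih$ and its quadratic variation are bounded. Up to that time $\mathsf P(t-)$ is bounded and $\sup|M|$ is integrable, and after it $Ih$ is constant. So we may take expectations in the product formula for $\mathsf P\cdot Ih$. This shows that the right-hand side of \eqref{dual} equals $(\tilde\varpi,h)$, whence $(\varpi-\tilde\varpi,h)=0$. Letting $i\to\infty$ and exhausting $U_0$, we get $\varpi=\tilde\varpi$ a.e. Thus $(\mathsf P,\mathsf Q,\mathsf R)$ solves \eqref{adj}.
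\end{proof}

The counterexample has a cost with a kink at the optimum. The kink is produced by arbitrarily large jumps, and the derivatives along the optimal path do not detect it.

\begin{proof}[\bf Proof of Theorem \ref{T2}(ii)]
Let $U_3=\{L>12\}$ and $w_1=(1+G)(L+G)$. Outside $U_3$ the function $LG(L+G)$ is integrable. Hence, with all mark integrals in this proof taken over $U_3$,
\[
0<c_1:=\int w_1d\nu<\infty,\qquad\Theta(s):=\int1_{\{L\le1/s\}}Lw_1d\nu\uparrow\infty\quad\text{as }s\downarrow0 .
\]
Choose a continuous nondecreasing function $\varsigma$ on $[0,1]$ with $\varsigma(0)=0$ and $\varsigma\ge1/(1+\Theta)$ on $(0,1]$. Let $\phi$ be an even bounded $C^1$ function with bounded derivative, nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi'=\varsigma$ on $[0,1]$. For $12<L\le1/s$ we have $\phi(Ls)\ge\frac12Ls\,\varsigma(s)$. So $\int w_1\phi(Ls)d\nu\ge s/4$ for small $s$. By monotonicity, there is $\delta>0$ such that
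\begin{equation}\label{kink}
\int w_1\phi(Ls/8)d\nu\ge\delta c_1s,\qquad0\le s\le1 .
\end{equation}

Let $\chi$ be smooth, with $0\le\chi\le1$, $|\chi'|\le1$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[3,\infty)$. Take $U=(-1/T,1/T)$, $X=(Y,Z)$, $X(0)=0$, $A(0)=1$ and
\begin{align*}
dY&=\chi(Z)\Big(u\,dt+\frac{\sin Y}4\int L\,N(dt,dz)\Big),\qquad dZ=\frac{\chi(Z)}4\int L\,N(dt,dz),\\
dA&=A\Big(\big\{\delta\chi(Z)\sin Y+(1-\chi(Z))\phi(Y)\big\}dt+\chi(Z)\int G\,N(dt,dz)\Big),\\
J(u)&=\EE\Big(\int_0^Tu^2dt+\big(A(T)+4Z(T)-1\big)^2\Big).
\end{align*}
After compensation, Hypotheses \ref{H1} and \ref{H2} hold with the profile $(L,G)$. The coefficients do not depend on $\mu$, so the state equation is uniquely solvable.

Let $(\tau,z_\tau)$ be the first atom of $N$ with mark in $U_3$. Before $\tau$ we have $Z=0$ and $|Y|\le1$. From $\tau$ on, $X$ is constant, with $4Z=L(z_\tau)$ and $|Y|\ge L(z_\tau)|Y(\tau-)|/8$. On $\{\tau\le T\}$, the terminal cost is
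\[
\big((1+G)e^v+L-1\big)^2\ge(L+G)^2+2w_1v,\qquad v=\delta\int_0^\tau\sin Y\,ds+(T-\tau)\phi(Y(\tau)),
\]
by convexity in $v$, where $L,G,w_1$ are evaluated at $z_\tau$. For $u=0$ we have $Y\equiv0$, and the terminal cost is $(L+G)^2(z_\tau)1_{\{\tau\le T\}}$. The compensation formula and \eqref{kink} therefore give
\[
J(u)-J(0)\ge\EE\int_0^Tu^2dt+2\delta c_1\EE\int_0^{\tau\wedge T}\Big((T-t)|Y(t)|-\int_0^t|Y(s)|ds\Big)dt .
\]
The last term is nonnegative by Fubini's theorem. So $\bar u=0$ is the only optimal control.

Along this control, $\bar Y=0$, $\chi(\bar Z)=1_{\{t<\tau\}}$, $\chi'(\bar Z)=0$, and $\bar A=1$ before $\tau$. Write $P=(P^1,P^2)$ and $R=(R^1,R^2)$. Since $\phi(0)=\phi'(0)=0$,
\begin{gather*}
\cH_a=1_{\{t<\tau\}}\int G(p+r)d\nu,\qquad\cH_{x_1}=1_{\{t<\tau\}}\Big(\delta p+\frac14\int L(P^1+R^1)d\nu\Big),\\
\cH_{x_2}=0,\qquad\cH_u=1_{\{t<\tau\}}P^1 .
\end{gather*}
The terminal values are $p(T)=2(L+G)(z_\tau)1_{\{\tau\le T\}}$, $P^1(T)=0$ and $P^2(T)=4p(T)$. The drifts vanish after $\tau$, so any solution of \eqref{adj} has $p=2(L+G)(z_\tau)$ and $P^1=0$ on $[\tau,T]$. Comparing the jumps at $\tau$, we find that $p+r=2(L+G)$ and $P^1+R^1=0$ a.e. on $\{t<\tau\}\times U_3$. With $c_2=2\int G(L+G)d\nu$, it follows that
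\[
p(t)=\EE\Big(p(T)+c_2\int_t^T1_{\{s<\tau\}}ds\,\Big|\,\cF_t\Big),\qquad
P^1(t)=\delta\,\EE\Big(\int_t^T1_{\{s<\tau\}}p(s)ds\,\Big|\,\cF_t\Big),
\]
and $P^2(t)=4\EE(p(T)\mid\cF_t)$. Conversely, these square integrable processes have the above values on $[\tau,T]$. With the integrands given by martingale representation, they therefore solve \eqref{adj}. Finally, $p>0$ on $\{t<\tau\wedge T\}$, and so $\cH_u=P^1>0$ there.
\end{proof}

\section{Two examples}

The first example shows that the exponents in Corollary \ref{cor} cannot be improved. The second resolves the critical case of tail index three.

\begin{example}[Power tails]\label{power}
Let $\nu$ be Lebesgue measure on $U_0=(0,1)$, and let $L=z^{-s}$, $G=z^{-t}$ with $0<s,t<1/2$. Then $\pi(y)\ge e^{-y(1-s-t)/s}$, and so
\[
\Lambda(y)\ge\inf_\theta\big\{e^{(1-\theta)y}+e^{\theta y}\pi(y)\big\}\ge2\sqrt{e^y\pi(y)}\ge2e^{y(2s+t-1)/(2s)} .
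\]
Thus \eqref{test} fails if $2s+t>1$. Condition \eqref{third} fails if $2s+t>1$ or $s+2t>1$.
\end{example}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
The sets $\{L_\iota>1\}$ have uniformly bounded measure. If $2/p+1/q\le1$, H\"older's inequality on these sets shows that $\Psi(1,\cdot)$ is bounded, and hence so is $\Lambda$. If also $1/p+2/q\le1$ and the profile is fixed, it gives \eqref{third}, since $LG(L+G)\le LG+G^2$ on $\{L\le1\}$. Parts (i) of the two theorems then apply.

Conversely, if one of the inequalities fails, take $s<1/p$ and $t<1/q$ close to these bounds in Example \ref{power}, and apply part (ii) of the relevant theorem.
\end{proof}

\begin{example}[Cubic tails]
Let $U_0=[e^e,\infty)$, $L=G=z$ and $\nu(dz)=z^{-4}(\log\log z)^\kappa dz$, where $\kappa\ge0$. Substituting $z=e^v$, we get
\[
\Psi(1-s,y)\asymp\int_e^ye^{-sv}(\log v)^\kappa dv+e^{-sy}(\log y)^\kappa .
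\]
For $s=c\,y^{-1}\log y$ with fixed $c>0$, this is of order $s^{-1}(\log(1/s))^\kappa\asymp y(\log y)^{\kappa-1}$ as $y\to\infty$. Taking $c=1/2$ bounds $\Lambda$ from above. For a lower bound, either $s\ge2y^{-1}\log y$, in which case $e^{sy}\ge y^2$, or $\Psi(1-s,y)$ is at least its value for $c=2$. Hence
\[
\Lambda(y)\asymp y(\log y)^{\kappa-1}.
\]
All systems with this profile are uniquely solvable if and only if $\kappa\le2$. The Osgood-type condition $\int^\infty dy/\Psi(1,y)=\infty$, obtained by keeping $\theta=1$, would cover only $\kappa\le1$. Condition \eqref{third} fails for every $\kappa\ge0$. So for $0\le\kappa\le2$ every system with this profile is uniquely solvable, and yet the SMP can fail.
\end{example}

\section{Concluding remarks}

The moments of all orders assumed in \cite{TX} can be replaced by third moments for unique solvability, and also for the SMP under Hypothesis \ref{H2}. No lower common order suffices. The two results have different exact boundaries, namely \eqref{test} and \eqref{third}.

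Our counterexamples have no Brownian part. We have not studied whether nondegenerate noise moves these boundaries. Nor have we treated jump coefficients which depend on $\mu$, or the SMP for profiles which are not fixed.

\end{document}
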